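# Minimax regret bounds for episodic generalized semi-Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor of order $\log^{3/2}K$, the minimax regret over $K$ episodes of reinforcement learning in generalized semi-Markov decision processes, the standard model of controlled discrete-event systems such as queueing networks. In such a process many clocks run at once and may be paused or cancelled before they ring. Their lifetime laws are unknown and arbitrary. Suppose there are $M$ laws, and an episode involves at most $N$ clocks of each law, $D$ bits of decisions and a reward of at most $H$. Then the minimax regret is of order $H\min\{K,\sqrt{MDK\log(2N)}\}$, with no dependence on the state space. Our algorithm pieces censored observations together into exact simulation scenarios and applies exponential weights to them. The lower bound shows that every factor is needed, including the logarithm of the number of clocks.

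## 1 Introduction

Regret in reinforcement learning (RL) is well understood for tabular Markov decision processes (MDPs) in discrete time; see, e.g., Azar et al. (2017). Many systems in operations research are instead driven by events that occur at random times, such as arrivals, service completions and failures. Gao and Zhou (2022a) began the regret analysis of such systems in the episodic setting. They obtained square-root regret for continuous-time MDPs (CTMDPs) with finitely many states and exponential holding times. Their open problems include large or infinite state spaces and general holding time distributions.

The motivating applications have both features at once. In a queueing network, many interarrival, service and patience times elapse simultaneously, and they need not be exponential. When one of them ends, the others keep their ages. Hence the queue lengths are neither Markov nor semi-Markov. The usual model is the *generalized semi-Markov process* (Glynn, 1989), in which each pending event has its own clock. Its controlled version is the generalized semi-Markov decision process (GSMDP) of Younes and Simmons (2004). We know of no earlier regret bound for this model.

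In this paper we determine the minimax regret of episodic GSMDPs. The agent knows the logic of the system, that is, which clocks run in which circumstances. It does not know the $M$ laws of the lifetimes and of the outcomes attached to them. We assume no density, smoothness, finite support or bounded hazard rate, and no monotonicity or stability of the system. Put
$$Q:=M\big(1+\lfloor\log_2N\rfloor\big).$$
Theorem 1 gives an algorithm with regret $O(H\sqrt{QDK}\log^{3/2}(2K))$. Theorem 2 gives a lower bound of $\frac1{256}H\min\{K,\sqrt{QDK}\}$. Both hold for all values of the parameters, so there is no burn-in period.

The proofs have four ingredients.

**(a) Exact scenarios from censored data.** A clock is often stopped before it rings, at a moment that depends on other clocks of the same law. Gao and Zhou handle truncated exponential times by joining them into a Poisson process. For general laws we join observations *age by age*: the $i$-th clock to reach age $u$ supplies the entry at age $u$ of the $i$-th row of a table. The rows are then pieces of independent Poisson processes, whatever the concurrency and censoring.

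**(b) Exponential weights in hindsight.** A table determines the future of the system from every history and under every sequence of actions. We reweight the policy at all histories at once using these simulated futures. The update uses information about the future that a policy does not have, but the resulting bias is of second order in the step size (Lemma 4). The entropy cost is that of one action sequence. This is why the state space does not appear.

**(c) Exploration without confidence sets.** The data reveal only part of a table. We play the current policy for a random number of episodes, and weight each simulated trajectory by how many episodes are needed to reveal what it reads. Only $Q$ order statistics of a trajectory matter for this purpose. Ranking arguments then control both the variance and the waiting time.

**(d) The cost of censoring.** A single lifetime law can hide about $\log_2N$ separate learning problems in disjoint age ranges. This gives the factor $\log(2N)$ in the lower bound.

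Earlier regret bounds for jump systems concern more restricted models. Fruit and Lazaric (2017) and Drappo et al. (2023) study tabular semi-Markov models, in which one holding time runs at a time. Gao and Zhou (2022b) study average-reward CTMDPs, and Guo et al. (2026) study tabular models with Poisson decision epochs. Anselmi et al. (2023) and Weber et al. (2024) exploit the structure of particular Markovian queues.

Closer to our setting is work on discrete-time systems with known dynamics and unknown inputs. Wan et al. (2024) obtain minimax rates for finitely supported exogenous inputs, in terms of an effective dimension. Agarwal et al. (2023) obtain square-root regret for monotone stochastic optimization, including censored feedback for discrete laws. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) sharpen their semi-bandit bounds. Harada et al. (2026) remove monotonicity under semi-bandit feedback, with a tight rate that for finite supports depends on the total support size. In a GSMDP, by contrast, decisions are taken while many inputs are only partly revealed.

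Several of our devices have known origins. Simulation on fixed scenarios is used by Ng and Jordan (2000) and Sinclair et al. (2023). For a fixed table, our backward recursion is the dilated-entropy update for game trees (Hoda et al., 2010; Kozuno et al., 2021). Averaging a potential along the trajectories of the comparator follows Even-Dar et al. (2009), and importance-weighted exponential weights go back to Auer et al. (2002). The random number of episodes is a randomized multilevel estimator in the sense of Rhee and Glynn (2015). It is also related to the resampling method of Neu and Bartók (2013).

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the main results, and Section 5 applies them to examples. Section 6 gives the proofs, and Section 7 concludes.

## 2 Episodic RL in a GSMDP

There are $M$ types of clocks and $N$ indexed clocks of each type. Type $e$ has a law $F_e$ on $(0,\infty)\times\mathcal Z$, where $\mathcal Z$ is a Borel space. At the start of an episode, every clock $c$ of type $e$ independently receives a hidden pair $(X_c,Z_c)\sim F_e$. We call $X_c$ its *lifetime* and $Z_c$ its *mark*. A mark can be a next state, a routing outcome or a random payment. Every clock starts with age $u_c=0$. An initial state $x_0$ is drawn independently from a law $\mu$ on a Borel space and is shown to the agent.

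The episode proceeds in stages, starting from the history $h_0=x_0$. At a history $h$ the agent picks an action $a$ from a finite nonempty set $\mathcal A(h)$. The pair $(h,a)$ determines a deadline $d\in[0,\infty)$ and a speed $v_c\in[0,\infty)$ for every clock. A clock is *running* if $v_c>0$. The stage lasts for the time
$$\tau=\min\Big\{d,\ \min_{c:\,v_c>0}\frac{X_c-u_c}{v_c}\Big\},\tag{1}$$
and each age $u_c$ increases by $v_c\tau$. The running clocks whose ages have reached their lifetimes *ring*, and have speed zero from then on. The agent observes $\tau$, the clocks that rang and their marks. The action and this observation are appended to $h$ to form the next history. A clock that is paused, cancelled or not yet started simply has speed zero.

An episode has a finite number $n_{\max}$ of stages; shorter episodes are padded with stages that have one action and $d=0$. Our bounds do not involve $n_{\max}$. A terminal history $\omega$ is called a *trajectory* and earns a reward $R(\omega)\in[0,H]$. Typically $R$ is the integral over $[0,H]$ of a reward rate in $[0,1]$. The physical state can be any function of the history, so we need no notation for it. All maps are Borel.

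The *structure* $\mathcal M=(\mathcal A,d,v,R)$ is known. The laws $\mu$ and $F=(F_1,\dots,F_M)$ are unknown.

The lifetimes compatible with a history form a product set. Thus, given $h$, the clocks that have not rung are independent with laws $F_e(\cdot\mid X>u_c)$. Together with (1), this defines the law $P(\cdot\mid h,a)$ of the next history. We call $h$ *feasible* if these conditioning events have positive probability. Almost surely, every history that occurs is feasible.

A policy $\pi$ specifies probabilities $\pi(a\mid h)$. We write $\mathbb E^\pi$ and $\mathbb P^\pi$ for expectation and probability over one episode under $\pi$, and set $V^\pi=\mathbb E^\pi R$ and $V^*=\sup_\pi V^\pi$.

**Assumption 1.** *An integer $D\ge1$ is known such that $\mathbb E^\pi\sum_{n<n_{\max}}\log_2|\mathcal A(h_n)|\le D$ for every policy $\pi$.*

A learning algorithm chooses the policy $\pi^{(k)}$ for episode $k$ from the earlier episodes and its own randomization. Its regret is
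$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V^*-V^{\pi^{(k)}}\big).$$
The minimax regret is
$$\mathfrak R(M,N,D,K)=\sup_{\mathcal M}\ \inf_{\mathrm{algo}}\ \sup_{\mu,F}\ \mathrm{Regret}(K),$$
where the suprema are over structures and laws that satisfy Assumption 1.

### 2.1 Issues with reduction to a tabular model

One can make a GSMDP Markov by adding the ages to its state. This adds a continuous coordinate for every live clock. The transition law need not be continuous in these coordinates, so no fixed grid approximates all models. Even under smoothness assumptions, a grid has size exponential in the number of live clocks.

Confidence sets for the laws meet a different obstacle. An arbitrary law cannot be estimated in total variation at any uniform rate. Weaker distances do not control the values of all policies, because policies and rewards may depend on the observed times and marks in any measurable way. Our algorithm therefore estimates neither the laws nor the value function.

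## 3 The GS-Hedge Algorithm

We now describe the GS-Hedge (generalized semi-Markov Hedge) algorithm. It is built from tables, a policy update and a rule for collecting data.

**Tables.** A *cell* is a triple $(e,i,u)$ consisting of a type $e$, a row number $i\ge1$ and an age $u>0$. A *table* $\sigma$ declares some cells *occupied* and gives each of them a mark. For each $(e,i)$, the occupied ages must form a finite or infinite increasing sequence. A table drives the system by the following rule:

> The $i$-th clock of type $e$ to reach age $u$ rings at that age if and only if the cell $(e,i,u)$ is occupied. It then takes the mark of that cell.

To make this precise, let $Y^h_e(u)$ be the number of clocks of type $e$, rung or not, whose age in $h$ is at least $u$. The *footprint* of $h$ is
$$U(h)=\{(e,i,u):i\le Y_e^h(u)\}.$$
Fix $(h,a)$, a type $e$ and an age $u$. Rank the running clocks of type $e$ with $u_c<u$ in increasing order of $(u-u_c)/v_c$, breaking ties by index. Let $\iota_c(u)$ be $Y^h_e(u)$ plus the rank of $c$. The *track* of a running clock $c$ is
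$$\Gamma_c=\{(e,\iota_c(u),u):u>u_c\}.$$
A track meets finitely many rows, so it has a first occupied cell if it has any. Take $(X_c,Z_c)$ to be the age and mark of that cell, with $X_c=\infty$ if there is none. Then (1) produces a next history, which we denote by $\Phi_\sigma(h,a)$.

The same definitions apply to a sequence of episodes, with $Y$ counting the clocks of all episodes so far. In particular, an observed sequence of episodes defines a finite *empirical table* $\hat\sigma$. Whenever a clock $c$ rings at age $u$, we occupy the cell $(e,\iota_c(u),u)$ with its mark.

For example, suppose that three clocks of one type run in turn. The first is cancelled at age 2, the second rings at age 3 and the third rings at age 1. Then row 1 is occupied at age 3, row 2 is empty and row 3 is occupied at age 1.

**The policy update.** Given a policy $\pi$, a table $\sigma$, a step size $\eta>0$ and a bounded loss $L\ge0$ on trajectories, define backwards
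$$G(\omega)=e^{-\eta L(\omega)},\qquad G(h)=\sum_{a\in\mathcal A(h)}\pi(a\mid h)\,G(\Phi_\sigma(h,a)).\tag{2}$$
The updated policy $\pi^+=\mathrm{Update}(\pi,\sigma,L)$ is
$$\pi^+(a\mid h)=\pi(a\mid h)\,\frac{G(\Phi_\sigma(h,a))}{G(h)}.\tag{3}$$
Here $h$ ranges over all nonterminal histories of a single episode, visited or not.

**Collecting data.** For a type $e$ and $0\le s\le\lfloor\log_2N\rfloor$, let $f_{e,s}(\omega)$ be the $2^s$-th largest of the $N$ final ages of type $e$ in $\omega$. We call these $Q$ functions *features*. Set
$$q=\lceil\log_2Q\rceil+3,\qquad B=\lceil\log_2K\rceil+1,\qquad J=\Big\lceil\frac K{qB}\Big\rceil,\qquad\eta=\sqrt{\frac D{2QBJ}}.$$
Let $(p_\ell)_{\ell=0}^{B-1}$ be the probability vector proportional to $2^{-\ell}$, so that $2^{-\ell-1}\le p_\ell\le2^{-\ell}$.

Given a sequence of *pilot* episodes, let $\rho_\ell(f)$ be the $q$-th largest value of the feature $f$ among the first $q2^\ell$ of them. Define
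$$\mathcal C_\ell=\{\omega:f(\omega)\le\rho_\ell(f)\text{ for every feature }f\},\qquad\mathcal C_{-1}=\emptyset.$$
These sets increase with $\ell$. The loss at level $\ell$ is
$$L_\ell(\omega)=\frac1{p_\ell}\Big(1-\frac{R(\omega)}H\Big)\mathbf 1\{\omega\in\mathcal C_\ell\setminus\mathcal C_{\ell-1}\}.\tag{4}$$

**Algorithm 1 (GS-Hedge).** Let $\pi_1(\cdot\mid h)$ be uniform on $\mathcal A(h)$. For rounds $j=1,\dots,J$, do the following, stopping as soon as $K$ episodes have been played.

1. Draw a level $\ell$ with probability $p_\ell$.
2. Play $\pi_j$ for $q2^\ell$ pilot episodes, and form $L_\ell$ from them.
3. Play $\pi_j$ for further *sampling* episodes until, for every feature $f$, at least two of them have $f\ge\rho_\ell(f)$. Build $\hat\sigma$ from these sampling episodes alone.
4. Play $\pi_j$ for $qB$ more episodes, and discard their data.
5. Set $\pi_{j+1}=\mathrm{Update}(\pi_j,\hat\sigma,L_\ell)$.

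Step 4 ensures that $J$ rounds contain at least $K$ episodes.

**Remark 1.** The algorithm stores only finite tables, levels and thresholds. Any probability $\pi_j(a\mid h)$ is obtained from them by a finite recursion, which can take exponential time. Our results are statistical. In this generality planning is PSPACE-hard even when the laws are known, since the model contains stochastic satisfiability (Papadimitriou, 1985).

## 4 Main Results

Our main result is the following upper bound. Both theorems of this section are proved in Section 6.

**Theorem 1.** *For every GSMDP satisfying Assumption 1 and every $K\ge1$, GS-Hedge has*
$$\mathrm{Regret}(K)\le21\,H\,\big(\lceil\log_2K\rceil+1\big)\sqrt{\big(\lceil\log_2Q\rceil+3\big)\,QDK}.\tag{5}$$

The bound is matched by systems of a simple kind.

**Theorem 2.** *For all positive integers $M,N,D$ there is a structure with $M$ types, $N$ clocks per type, no marks and at most $D$ binary decisions per episode, with the following property. For every $K\ge1$ and every algorithm, there are an initial law and lifetime laws with hazard rates at most 2 under which*
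$$\mathrm{Regret}(K)\ge\frac H{256}\min\{K,\sqrt{QDK}\}.$$

Using (5) when $QD\le K$, and the trivial bound $HK$ otherwise, we obtain the minimax rate.

**Corollary 1.** *For all positive integers $M,N,D,K$,*
$$\frac1{256}\le\frac{\mathfrak R(M,N,D,K)}{H\min\big\{K,\sqrt{M(1+\lfloor\log_2N\rfloor)DK}\big\}}\le21\log_2^{3/2}(16K).$$

The gap depends on $K$ alone, so it does not absorb the factor $\log N$. For time-homogeneous tabular MDPs with bounded total reward, the regret can be made independent of the number of steps (Zhou et al., 2026). Theorem 2 rules out independence of the number of clocks. With one unknown law, one binary decision and $N=2^K$, the regret is at least $HK/256$.

Many systems have no deterministic bound on the number of events. A bound on its mean is enough.

**Corollary 2.** *Allow unboundedly many stages and clocks, with the clocks of each type started in order of index. Suppose that Assumption 1 holds, with the sum taken over all stages. Suppose also that, under every policy, the number of stages plus the number of clocks started has mean at most a known $\bar N$. Then there is an algorithm whose regret is at most $H$ plus the right side of (5) with $N=\lceil\bar NK\rceil$.*

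*Proof.* Truncate the system by ending the episode, with reward zero, just before this count would exceed $N$. Assumption 1 still holds. By Markov's inequality, the truncated values satisfy $V^\pi-H/K\le\tilde V^\pi\le V^\pi$ for every $\pi$. Run GS-Hedge on the truncated system and act arbitrarily after truncation. The true regret exceeds the truncated regret by at most $K\cdot H/K$. ∎

**Remark 2.** The proof of Theorem 1 uses Assumption 1 only through the inequality $\mathbb E^{\pi^\circ}\sum_n-\ln\pi_1(a_n\mid h_n)\le D$, for policies $\pi^\circ$ whose values approach $V^*$. Any $\pi_1$ with full support may be used.

For example, suppose there are $n\ge2$ stages with the same $A$ actions, and an optimal policy changes its action at most $\bar s$ times on average. After a uniform first action, let $\pi_1$ repeat the previous action with probability $1-1/n$ and choose uniformly otherwise. Then $D=\lceil(\bar s+1)\ln(nA)\rceil+1$ suffices. In this case, refining a grid of decision times costs only a logarithm of the grid size. Without such a restriction, Theorem 2 shows that the cost is its square root.

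## 5 Examples

In this section $\tilde O$ hides logarithms of the displayed parameters. Each bound follows from Corollary 2.

**Multiclass queueing networks.** Consider an initially empty network with $C$ job classes, $m$ servers and unlimited buffers. Each class has renewal arrivals, a service law and a patience law. The mark of a service clock routes the job to another class or out of the network. All $M=3C$ laws are unknown and arbitrary. At time zero and after every event, each server is assigned to a class or left idle. Interrupted services are later resumed. The reward rate is any known function of the state with values in $[0,1]$.

Let $\bar n\ge1$ be a known bound on the mean number of events in $[0,H]$ under any policy. Each event creates at most three clocks. We may therefore take $\bar N=C+1+4\bar n$ and $D=\lceil(\bar n+1)m\log_2(C+1)\rceil$, and obtain
$$\mathrm{Regret}(K)=\tilde O\big(H\sqrt{Cm\bar nK}\big).$$
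The benchmark is the best policy that uses all elapsed interarrival, service and waiting times.

**Semi-Markov decision processes and CTMDPs.** With $S$ states and $A\ge2$ actions, use one type for each state–action pair, with the next state as its mark. If the mean number of decisions is at most $\bar n$ under every policy, the regret is $\tilde O(H\sqrt{SA\bar nK})$. This holds for arbitrary joint laws of holding time and next state.

For a CTMDP with rates at most $\lambda_{\max}$ we may take $\bar n=1+\lambda_{\max}H$, which gives
$$\mathrm{Regret}(K)=\tilde O\big(H\sqrt{(1+\lambda_{\max}H)SAK}\big).$$
For $\lambda_{\max},H>1$, the bound of Gao and Zhou (2022a) is
$$\tilde O\big(\lambda_{\max}^2H^2(H+\lambda_{\min}^{-1})(\sqrt S+\lambda_{\max}H)\sqrt{SAK}\big).$$
Our bound removes $\lambda_{\min}$ and has the same dependence on $S$, $A$ and $K$ as their lower bound. We do not claim that the factor $\sqrt{1+\lambda_{\max}H}$ is needed in this subclass.

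## 6 Proofs

### 6.1 Preliminary lemmas

In Lemmas 1 and 2, $h$ may be the history of a sequence of episodes. For fixed $(h,a)$ and $t\ge0$, put
$$U_t=U(h)\cup\bigcup_{c\text{ running}}\{(e,i,u)\in\Gamma_c:u\le u_c+v_ct\}.$$
These sets do not depend on the table. They increase with $t$, and $\bigcap_{t'>t}U_{t'}=U_t$.

**Lemma 1.** *Let $h'=\Phi_\sigma(h,a)$, and let $\tau$ be the duration of this stage.*

(i) *The tracks are disjoint from each other and from $U(h)$, and $U(h')=U_\tau$.*

(ii) *If a table $\sigma'$ agrees with $\sigma$ on $U(h')\setminus U(h)$, then $\Phi_{\sigma'}(h,a)=h'$.*

**Proof of Lemma 1.** Fix $e$ and $u$. The running clocks that have yet to reach age $u$ receive the distinct rows $Y^h_e(u)+1,Y^h_e(u)+2,\dots$ in order of arrival. Those that arrive by time $\tau$ therefore fill the rows up to $Y_e^{h'}(u)$. This proves (i).

Next, $\tau$ is the smaller of $d$ and the first $t$ at which $U_t\setminus U(h)$ contains an occupied cell. The rings correspond to the occupied cells of $U_\tau\setminus U(h)$. This proves (ii). ∎

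We now define a random table that reproduces the true system. It is used only in the analysis. Let
$$\Lambda_e(u)=-\ln F_e(X>u)\in[0,\infty],\qquad\psi_e(y)=\inf\{u:\Lambda_e(u)\ge y\}\quad(y>0).$$
Then $\psi_e(y)\in(0,\infty)$, and by right continuity $\psi_e(y)>u$ if and only if $y>\Lambda_e(u)$. Choose a Borel map $\zeta_e$ such that, for $w$ uniform on $[0,1]$, the variable $\zeta_e(u,w)$ has the conditional law of the mark given $X=u$.

Let $\xi$ consist of independent unit-intensity Poisson processes on $(0,\infty)\times[0,1]$, one for each pair $(e,i)$. A point $(y,w)$ of the process $(e,i)$ is said to *lie over* the cell $(e,i,\psi_e(y))$. In the *ideal table* $\sigma$, a cell $(e,i,u)$ is occupied if some point lies over it. Its mark is $\zeta_e(u,w)$, where $(y,w)$ is the point over it with the least $y$. For a set $U$ of cells, $\xi|_U$ denotes the points lying over $U$. This construction allows laws with atoms and laws with bounded support.

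**Lemma 2.** *Fix a feasible history $h$ and an action $a$. Let $h'=\Phi_\sigma(h,a)$ for the ideal table $\sigma$. Then $h'\sim P(\cdot\mid h,a)$. Moreover, if $\xi'$ is an independent copy of $\xi$, then*
$$\big(h',\ \xi|_{U(h')^c}\big)\overset{d}=\big(h',\ \xi'|_{U(h')^c}\big).\tag{6}$$

**Proof of Lemma 2.** The points over a track $\Gamma_c$ are those with $y>\Lambda_e(u_c)$ that belong to row $\iota_c(\psi_e(y))$. Exactly one row is selected for each $y$, and the selection is deterministic. After the row is forgotten, these points thus form a unit-intensity Poisson process on $(\Lambda_e(u_c),\infty)\times[0,1]$. Its first point $(y,w)$ has $w$ uniform and independent of $y$, and
$$\mathbb P(\psi_e(y)>u)=e^{-(\Lambda_e(u)-\Lambda_e(u_c))},\qquad u\ge u_c.$$
Hence $(X_c,Z_c)\sim F_e(\cdot\mid X>u_c)$. The tracks are disjoint, so these pairs are independent. This proves the first claim.

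For the second, let $\tau_m=2^{-m}\lceil2^m\tau\rceil$, and let $t$ be a multiple of $2^{-m}$. The event $\{\tau_m=t\}$, and the value of $h'$ on that event, are determined by $\xi|_{U_t}$. Since $U_t$ is deterministic, $\xi|_{U_t^c}$ is independent of $\xi|_{U_t}$. Summing over $t$ gives (6) with $U_{\tau_m}$ in place of $U(h')$.

As $m\to\infty$, the sets $U_{\tau_m}$ decrease to $U_\tau=U(h')$. The point counts in every bounded set therefore converge on both sides, and (6) follows. ∎

**Lemma 3.** *Drive a sequence of episodes by one ideal table $\sigma$. Draw the initial states from $\mu$ and the actions from a fixed policy $\pi$, using independent randomization. Then the episodes are independent with law $\mathbb P^\pi$. For every $t$, the empirical table of the first $t$ episodes agrees with $\sigma$ on their footprint.*

**Proof of Lemma 3.** We claim that, given the current history $h$, the configuration $\xi|_{U(h)^c}$ has the law of a fresh copy of $\xi$ restricted to $U(h)^c$. This holds initially, and drawing an action or an initial state preserves it.

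By Lemma 1(i), both $h'=\Phi_\sigma(h,a)$ and $\xi|_{U(h')^c}$ are functions of $h$, $a$ and $\xi|_{U(h)^c}$. Lemma 2 therefore shows that $h'$ has conditional law $P(\cdot\mid h,a)$ and that the claim holds at $h'$. Induction gives the law of the episodes.

Finally, each cell of the footprint was reached by exactly one clock. That clock rang there, with the mark of the cell, exactly when the cell was occupied. ∎

The next lemma is the one-step inequality for the update. Fix a comparison policy $\pi^\circ$ and define
$$\Psi(\pi)=\mathbb E^{\pi^\circ}\sum_{n<n_{\max}}-\ln\pi(a_n\mid h_n)\ \ge0.$$

**Lemma 4.** *Fix a policy $\pi$ with full support and $\Psi(\pi)<\infty$, and a bounded loss $L\ge0$. Let $\pi^+=\mathrm{Update}(\pi,\sigma,L)$ for the ideal table $\sigma$. Then $\pi^+$ has full support, $\Psi(\pi^+)-\Psi(\pi)$ is bounded, and*
$$\mathbb E^\pi L-\mathbb E^{\pi^\circ}L\le\frac{\Psi(\pi)-\mathbb E\,\Psi(\pi^+)}\eta+\frac\eta2\,\mathbb E^\pi L^2.\tag{7}$$

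**Proof of Lemma 4.** We have $e^{-\eta\|L\|_\infty}\le G\le1$. This gives the first two assertions and justifies the uses of Fubini's theorem below.

For a fixed history $h$, put $g(h)=\mathbb E\ln G(h)$, the expectation being over the table. Footprints grow along a trajectory, and tracks avoid the current footprint. Hence $G(h)$ is a function of $h$ and $\xi|_{U(h)^c}$ only. By Lemma 2, for every feasible $h$,
$$\mathbb E\ln G(\Phi_\sigma(h,a))=\int g(h')\,P(dh'\mid h,a).$$
It follows from (3) that
$$\mathbb E\ln\frac{\pi^+(a\mid h)}{\pi(a\mid h)}=\int g(h')\,P(dh'\mid h,a)-g(h).$$
Sum this identity along a true episode of $\pi^\circ$, independent of the table, and take expectations. The sum telescopes, and $g=-\eta L$ on trajectories. Thus
$$\Psi(\pi)-\mathbb E\,\Psi(\pi^+)=-\eta\,\mathbb E^{\pi^\circ}L-\int g(x_0)\,\mu(dx_0).\tag{8}$$

By (2), $G(x_0)$ is the conditional mean of $e^{-\eta L}$, given $\sigma$ and $x_0$, in an episode of $\pi$ driven by $\sigma$. Lemma 3 then gives $\int\mathbb EG(x_0)\,\mu(dx_0)=\mathbb E^\pi e^{-\eta L}$. Using $\ln z\le z-1$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain
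$$\int g\,d\mu\le\mathbb E^\pi e^{-\eta L}-1\le-\eta\,\mathbb E^\pi L+\frac{\eta^2}2\,\mathbb E^\pi L^2.$$
Substituting this into (8) proves (7). ∎

### 6.2 Proof of Theorem 1

We need two facts about a single round $j$. Both are stated conditionally on the earlier rounds, so that $\pi_j$ is fixed. Their proofs follow that of the theorem.

The first says that the censored data give exactly the update that a complete table would give.

**Proposition 1.** *Condition also on the level $\ell$ and the pilot episodes. The sampling episodes can be coupled with an ideal table $\sigma$ so that $\pi_{j+1}=\mathrm{Update}(\pi_j,\sigma,L_\ell)$ whenever Step 3 terminates.*

For the second, regard the pilot episodes as the first $q2^\ell$ members of a sequence of $q2^{B-1}$ independent episodes of $\pi_j$, with the sequence independent of $\ell$. Then $\mathcal C_0,\dots,\mathcal C_{B-1}$ are all defined and are independent of the level drawn.

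**Proposition 2.** *For each fixed $\ell\in\{0,\dots,B-1\}$:*

(i) $\mathbb E\big[\mathbb P^{\pi_j}(\omega\notin\mathcal C_\ell)\big]\le Q2^{-\ell}$.

(ii) *If level $\ell$ is drawn, the number $T$ of sampling episodes satisfies $\mathbb ET\le2q2^\ell$. In particular, Step 3 terminates almost surely.*

**Proof of Theorem 1.** If $K<qB$ or $K<Q$, then (5) follows from $\mathrm{Regret}(K)\le HK$. Assume therefore that $K\ge\max\{qB,Q\}$. Let all $J$ rounds run to completion. They contain at least $K$ episodes, and each extra episode adds nonnegative regret.

Fix a round $j$, and write $\mathbb E_j$ for expectation given the earlier rounds. By (4),
$$\sum_\ell p_\ell L_\ell=(1-R/H)\,\mathbf 1_{\mathcal C_{B-1}}.$$
We have $0\le1-R/H\le1$ and $2^{B-1}\ge K$. So Proposition 2(i) gives
$$\mathbb E_j\big[\mathbb E^{\pi_j}L_\ell-\mathbb E^{\pi^\circ}L_\ell\big]\ge\frac{V^{\pi^\circ}-V^{\pi_j}}H-\frac QK.\tag{9}$$
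It also gives
$$\mathbb E_j\big[\mathbb E^{\pi_j}L_\ell^2\big]\le\sum_{\ell=0}^{B-1}\frac{\mathbb E_j\,\mathbb P^{\pi_j}(\omega\notin\mathcal C_{\ell-1})}{p_\ell}\le2+\sum_{\ell=1}^{B-1}2^{\ell+1}Q2^{1-\ell}\le4QB.\tag{10}$$

By Proposition 1, we may apply Lemma 4 conditionally on the level and the pilot episodes. Averaging (7), and using (9) and (10), yields
$$\frac{V^{\pi^\circ}-V^{\pi_j}}H\le\frac{\Psi(\pi_j)-\mathbb E_j\Psi(\pi_{j+1})}\eta+2\eta QB+\frac QK.$$
Assumption 1 gives $\Psi(\pi_1)\le D\ln2\le D$, and $\Psi\ge0$. We sum over $j$, take expectations, and then take the supremum over $\pi^\circ$. This gives
$$\frac1H\sum_{j=1}^J\mathbb E\big[V^*-V^{\pi_j}\big]\le\frac D\eta+2\eta QBJ+\frac{QJ}K=2\sqrt{2DQBJ}+\frac{QJ}K.\tag{11}$$

By Proposition 2(ii), the conditional mean number of episodes in round $j$ is at most
$$\sum_\ell p_\ell\cdot3q2^\ell+qB\le4qB.$$
The gap $V^*-V^{\pi_j}$ is nonnegative and is determined by the earlier rounds. Hence $\mathrm{Regret}(K)/H$ is at most $4qB$ times the right side of (11). Since $J\le2K/(qB)$,
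$$\frac{\mathrm{Regret}(K)}H\le16B\sqrt{qQDK}+8Q\le21B\sqrt{qQDK}.$$
The last step uses $Q\le K$ and $q\ge3$. ∎

#### 6.2.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By Lemma 3, we may take the sampling episodes to be driven by an ideal table $\sigma$ that is independent of everything before them. Let $U^*$ be their joint footprint when Step 3 stops. Then $\hat\sigma$ and $\sigma$ agree on $U^*$.

We first show that
$$U(\omega)\subseteq U^*\qquad\text{for every }\omega\in\mathcal C_\ell.\tag{12}$$
Suppose that $y=Y_e^\omega(u)\ge1$, and put $s=\lfloor\log_2y\rfloor$. Then $u\le f_{e,s}(\omega)\le\rho_\ell(f_{e,s})$. By the stopping rule, two sampling episodes each contain at least $2^s$ clocks of type $e$ that reached age $u$. Together they contain at least $2^{s+1}>y$ such clocks. This proves (12).

Now fix any history $h$. Unrolling (2) gives
$$1-G(h)=\sum_\omega\Big(\prod_n\pi_j(a_n\mid h_n)\Big)\big(1-e^{-\eta L_\ell(\omega)}\big).$$
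The sum is over the finitely many trajectories reachable from $h$ under the table. The product is over their stages from $h$ onward. Only trajectories in $\mathcal C_\ell$ contribute. By (12) and Lemma 1(ii), such a trajectory is reachable under $\sigma$ if and only if it is reachable under $\hat\sigma$. So the two tables define the same function $G$.

The same argument with the first action fixed shows that $G(\Phi_\sigma(h,a))=G(\Phi_{\hat\sigma}(h,a))$. Hence the two updates (3) coincide. ∎

**Proof of Proposition 2.** Put $m=q2^\ell$. For a feature $f$, we rank episodes in decreasing order of $f$, breaking ties by independent uniform labels. The ranking of a fixed number of i.i.d. episodes is then a uniform permutation.

(i) Pool an independent episode $\omega$ with the first $m$ pilot episodes. If $f(\omega)>\rho_\ell(f)$, then $\omega$ is among the top $q$. This has probability $q/(m+1)\le2^{-\ell}$. A union bound over the $Q$ features proves (i).

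(ii) Extend the sampling episodes to an infinite i.i.d. sequence. For $t\ge1$, pool its first $t$ members with the $m$ pilot episodes. If $T>t$, then for some feature $f$ at most one of these sampling episodes has $f\ge\rho_\ell(f)$. At least $q$ pilot episodes have $f\ge\rho_\ell(f)$. Hence at least $q$ of the top $q+1$ positions hold pilot episodes.

Any $q$ given positions all hold pilot episodes with probability at most $(m/(m+t))^q$. Therefore
$$\mathbb P(T>t)\le Q(q+1)\Big(\frac m{m+t}\Big)^q.$$
It follows that
$$\mathbb ET\le m+1+Q(q+1)\int_m^\infty\Big(\frac m{m+t}\Big)^qdt=m+1+\frac{q+1}{q-1}\,Q2^{1-q}\,m.$$
Since $q\ge3$, $Q2^{1-q}\le1/4$ and $m\ge3$, the right side is at most $2m$. ∎

### 6.3 Proof of Theorem 2

We embed $QD$ unknown signs in the $M$ lifetime laws and apply Assouad's method (Tsybakov, 2009, Chapter 2).

*Step 1. Constructing the structure.* Let $b=1+\lfloor\log_2N\rfloor$, so that $Q=Mb$. For $0\le s<b$, define the age band $I_s=(b-1-s,\,b-s]$. Larger values of $s$ correspond to younger ages. Divide each band into $D$ slots of length $1/D$, and each slot into a left and a right half.

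The initial state is a uniformly chosen pair $(e,s)$. The system starts $2^s$ clocks of type $e$ at the common speed $2b/H$. It stops all of them at the first ring or at age $b-s$, whichever comes first. This happens by time $H/2$.

Whenever the clocks arrive at the beginning of a slot of $I_s$ without having rung, the agent chooses one half of that slot. If the first ring falls in a chosen half, reward accrues at rate 1 during $[H/2,H]$. There is no other reward. The structure has at most $D$ binary decisions per episode, and the actions do not affect the observations.

*Step 2. Constructing the laws.* Let $\epsilon=\frac18\min\{1,\sqrt{QD/K}\}$, and let $\theta=(\theta_{e,s,i})\in\{-1,1\}^{QD}$. On slot $i$ of $I_s$, let the function $\gamma_{e,s}$ equal $(1+\epsilon\theta_{e,s,i})/2$ on the left half and $(1-\epsilon\theta_{e,s,i})/2$ on the right half. Put
$$\varphi_{e,s}(u)=\frac12+\int_u^{b-s}\gamma_{e,s}(x)\,dx,\qquad c_s=\prod_{s<s'<b}2^{-2^{-s'}}.$$
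The function $\varphi_{e,s}$ decreases from 1 to $1/2$ across $I_s$. Define
$$F_e(X>u)=c_s\,\varphi_{e,s}(u)^{2^{-s}},\qquad u\in I_s,$$
and use hazard rate 1 beyond age $b$. This is a continuous survival function. Its hazard rate on $I_s$ is $2^{-s}\gamma_{e,s}/\varphi_{e,s}\le2$.

In an episode with initial state $(e,s')$ and $s'>s$, no clock enters $I_s$. If $s'\le s$, the age at the first ring has the following density on $I_s$:
$$c_s^{2^{s'}}\,\kappa\,\varphi_{e,s}^{\kappa-1}\,\gamma_{e,s},\qquad\kappa=2^{s'-s}.\tag{13}$$
This density is at most $2\kappa$. For $s'=s$ it equals $c_s^{2^s}\gamma_{e,s}$, and $c_s^{2^s}\ge1/2$.

*Step 3. Relating regret to testing errors.* Draw all randomization of the algorithm and of its policies in advance. Only one sequence of observations within an episode leads to the decision $(e,s,i)$. Let $\hat\theta^k_{e,s,i}$ be the choice the algorithm would make there in episode $k$, coded as $+1$ for left and $-1$ for right. It is a function of the randomization and the first $k-1$ episodes.

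The initial state $(e,s)$ has probability $1/Q$. Given this state, (13) shows that the ring probabilities of the two halves of a slot differ by at least $\epsilon/(4D)$. A successful choice earns $H/2$. Hence
$$\mathrm{Regret}_\theta(K)\ge\frac{H\epsilon}{8QD}\sum_{k=1}^K\sum_{e,s,i}\mathbb P_\theta\big(\hat\theta^k_{e,s,i}\ne\theta_{e,s,i}\big).\tag{14}$$

*Step 4. Bounding the information about one sign.* Let $\theta$ and $\theta'$ differ only at $(e,s,i)$. The functions $\gamma_{e,s}$ and $\varphi_{e,s}$ change only inside that slot. Each changes by a factor between $1/\beta$ and $\beta$, where $\beta=(1+\epsilon)/(1-\epsilon)$. So the two versions $p,p'$ of the density (13) agree outside the slot, and their ratio lies in $[\beta^{-2},\beta^2]$. It follows that
$$\int(\sqrt p-\sqrt{p'})^2\le\frac{2\kappa}D\,(1-1/\beta)^2\le\frac{8\kappa\epsilon^2}D.$$

The probability of observing no ring is the same under $\theta$ and $\theta'$. The identity of the ringing clock is uniform and independent of its age. Write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. Averaging over the initial state, the observations of one episode satisfy
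$$\mathsf H^2\le\frac1Q\sum_{s'\le s}\frac{8\cdot2^{s'-s}\epsilon^2}D\le\frac{16\epsilon^2}{QD}.$$

The observations in different episodes are i.i.d. The quantity $\mathsf H^2$ is subadditive over products, and total variation is at most $\mathsf H$. Thus, for any number of episodes up to $K$, the total variation distance is at most $4\epsilon\sqrt{K/(QD)}\le1/2$.

*Step 5. Averaging over the signs.* By Step 4, the error probabilities of $\hat\theta^k_{e,s,i}$ under $\theta$ and $\theta'$ sum to at least $1/2$. Each probability in (14) therefore has average at least $1/4$ over uniform $\theta$. For some $\theta$,
$$\mathrm{Regret}_\theta(K)\ge\frac{HK\epsilon}{32}=\frac H{256}\min\{K,\sqrt{QDK}\}.\qquad∎$$

## 7 Conclusions

We have shown that the minimax regret of episodic RL in GSMDPs is $H\min\{K,\sqrt{MDK\log(2N)}\}$, up to a factor of order $\log^{3/2}K$. It is governed by the number of unknown laws, the number of decisions and the logarithm of the number of clocks. The upper bound needs neither a finite state space nor any regularity of the laws.

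Three questions remain open. The first is whether the logarithmic gap in $K$ can be closed. The second is whether the same regret can be attained with a polynomial number of calls to a planner for the given structure with known laws. The third is to find the minimax regret along a single trajectory with no resets, where the stability of the system must also be addressed.
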